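\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Zoom-in is Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be told which environment it is in, or it can be shown
unlabeled examples from that environment. The full iid zoom-in theorem of
Gupta, Jegelka, Lopez-Paz and Ahuja says that the second option eventually
matches the first, provided that the examples allow a consistent estimate of
the relevant parameter. We prove this theorem from one inequality: the
in-context predictor is a least-squares fit to the environment predictor, so
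it is at least as close to it as any plug-in rule. The only supporting lemma
is the density of continuous functions in $L^2$, which we prove in a
paragraph. The argument uses no probability densities, martingales or
semicontinuity theorems. It treats discrete and continuous data together, and
the label model need only be measurable.
\end{abstract}

\section{Introduction}

In domain generalization, the best way to label an input may depend on the
environment that produced it. \citet{gupta} propose In-Context Risk
Minimization (ICRM), which predicts from the query together with earlier
unlabeled inputs from the same environment. Their central guarantee, Theorem~1
of their paper, is that ICRM \emph{zooms in}: as the context grows, its
cross-entropy tends to that of a predictor who knows the environment. This is
the theorem we prove. Their further theorems, on Bayesian networks and Gaussian
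mixtures, have different hypotheses and are not treated here.

Two kinds of argument are available so far. The original one computes limits of
conditional probabilities given an estimate of the environment parameter, first
for discrete variables and then for densities. The other, which an expert would
assemble from the method of \citet{doob}, passes to an infinite context and
invokes martingale convergence. Is either step necessary?

Neither is. The in-context predictor is optimal, so it is enough to exhibit one
good competitor. Our competitor feeds the estimated parameter to a continuous
approximation of the label model. This device is classical: it underlies
stability results for the Bayes error \citep[see][Chapter~32]{devroye} and for
the minimum mean-square error \citep{wu}. Our contribution is the observation
that it reduces the zoom-in theorem, with no added hypothesis, to
line~\eqref{eq:key} below.

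Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:main} states
the theorem. Section~\ref{sec:coins} tests the argument on coin flips, and
Section~\ref{sec:discussion} compares it with the alternatives. The complete
proof is in Appendix~\ref{app:main}.

\section{The problem of predicting from context}\label{sec:problem}

Draw an environment $E$. Given $E$, draw pairs
$(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ independently from $P^E$. Inputs lie in any
measurable space $\cX$, and labels lie in $\{0,1\}$. The query is $X$ and the
context is $C_t=(X_1,\ldots,X_{t-1})$. A prediction $a\in[0,1]$ incurs the loss
$\ell(a,y)=-y\log a-(1-y)\log(1-a)$, with natural logarithms and $0\log0=0$.

Suppose that we observe $Z$, and let $q=P(Y=1\mid Z)$. The conditional expected
loss of predicting $a$ is $-q\log a-(1-q)\log(1-a)$. This is smallest exactly
at $a=q$, where it equals $\eta(q)=-q\log q-(1-q)\log(1-q)$. The least risk
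available from $Z$ is therefore the conditional entropy
\begin{equation}\label{eq:entropy}
  H(Y\mid Z)=\Ex\,\eta\big(P(Y=1\mid Z)\big).
\end{equation}
Three choices of $Z$ matter. The \emph{global risk minimizer} sees $X$, the
\emph{environment risk minimizer} sees $(X,E)$, and \emph{ICRM} sees $(X,C_t)$.
As in \citet{gupta}, these minimize population risk over all measurable
predictors. The ICRM objective is a sum over context lengths, and each term can
be minimized separately. We write
\[
  p=P(Y=1\mid X,E),\qquad q_t=P(Y=1\mid X,C_t)
\]
for the environment and in-context predictions, and $\|U\|=(\Ex\,U^2)^{1/2}$.

\section{Zoom-in via least squares}\label{sec:main}

The environment acts on the label of a query $x$ through a parameter
$\theta^e_x$, which lies in a metric space $(\Theta,d)$ with its Borel sets. An
\emph{amortization function} $b$ estimates this parameter from the query and
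the context. Put $\theta=\theta^E_X$ and $b_t=b(X,C_t)$. All maps are
measurable, with the product $\sigma$-algebra on products. We assume no other
regularity.

\begin{theorem}[Full iid zoom-in; \citealp{gupta}]\label{thm:main}
Suppose that $p=h^\star(X,\theta)$ for some
$h^\star:\cX\times\Theta\to[0,1]$, and that $b_t\to\theta$ almost surely. Then
\[
  \lim_{t\to\infty}H(Y\mid X,C_t)=H(Y\mid X,E).
\]
If also $I(Y;E\mid X)>0$, then ICRM has strictly smaller risk than the global
risk minimizer for all large $t$, by a margin that tends to $I(Y;E\mid X)$.
\end{theorem}

The reason is that $q_t$ is the function of $(X,C_t)$ closest to $p$ in $L^2$.
So, for every bounded $f$ that is continuous in its second argument,
\begin{equation}\label{eq:key}
  \|p-q_t\|\;\le\;\|p-f(X,b_t)\|
  \;\xrightarrow[t\to\infty]{}\;\|h^\star(X,\theta)-f(X,\theta)\|.
\end{equation}
If $h^\star$ is continuous in the parameter, the choice $f=h^\star$ makes the
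right side zero. In general, a suitable $f$ makes it as small as we like. Hence
$q_t\to p$ in $L^2$, and the entropies converge by~\eqref{eq:entropy}.

The competitor in~\eqref{eq:key} looks at the context only through $b_t$. The
same proof therefore gives a stronger statement, which is the intermediate
claim pursued in the original proof.

\begin{proposition}[Compressed zoom-in]\label{prop:compressed}
Under the hypotheses of Theorem~\ref{thm:main},
$H(Y\mid X,b_t)\to H(Y\mid X,E)$.
\end{proposition}

\section{Zoom-in under the lens of coin flips}\label{sec:coins}

The examples in this section are not used in the proof. They explain why it has
the form it does. Let $E$ have law $\nu$ on $[0,1]$, let the inputs be coin
flips with bias $E$, and let $Y=\one_A(E)$ for a Borel set $A$. Take
$\theta=E$ and $h^\star(x,u)=\one_A(u)$, and let $b_t$ be the mean of the $t$
flips in $(X,C_t)$. The hypotheses of Theorem~\ref{thm:main} hold by the strong
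law of large numbers, and $H(Y\mid X,E)=0$.

\paragraph{Plugging into $h^\star$ can fail.}
Let $\nu$ be uniform on $\{1/\sqrt2,1/\sqrt3\}$ and let $A=\{1/\sqrt2\}$. Since
$b_t$ is rational, $h^\star(X,b_t)=0$ for every $t$. This is why we replace
$h^\star$ by $f$. The example also affects the proof in the arXiv version of
\citet{gupta}, which infers $P(b_t=\theta\mid X,E)\to1$ from almost sure
convergence. Here that probability is always zero. Our proof does not use this
step, and confirms that their theorem is correct.

\paragraph{The theorem contains an approximation result.}
For any $\nu$ and $A$, the theorem gives $H(Y\mid X,C_t)\to0$. The function
$f_t(e)=\Ex[q_t\mid E=e]$ is a polynomial in $e$, because $q_t$ depends on
finitely many flips. Since $|y-a|\le\ell(a,y)$,
\[
  \int|\one_A-f_t|\,d\nu\;\le\;\Ex|Y-q_t|\;\le\;H(Y\mid X,C_t)\;\to\;0.
\]
So any proof of the theorem also shows that Borel indicators on $[0,1]$ can be
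approximated in mean by continuous functions. Our only lemma is the general
form of this fact.

\paragraph{The strict improvement can need a long context.}
Fix $m\ge2$. Let $E=K/m$ with $K\sim\mathrm{Binomial}(m,1/2)$, and let $Y$ be
the parity of $K$. For a string $s$ of $t<m$ flips with $j$ ones,
\[
  \Ex\big[(-1)^Y\one\{(X,C_t)=s\}\big]
  =2^{-m}\sum_{k=0}^m(-1)^k\binom mk\Big(\frac km\Big)^j
   \Big(1-\frac km\Big)^{t-j}=0,
\]
since an $m$th finite difference annihilates polynomials of degree below $m$.
This is the usual moment-matching construction. It gives $q_t=1/2$ for
$1\le t<m$, so ICRM ties with the global risk minimizer at these lengths,
although $I(Y;E\mid X)=\log2$. The last assertion of the theorem thus cannot be
strengthened to any context length fixed in advance.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:routes} lists the routes to Theorem~\ref{thm:main} that we know.
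We have seen only the first written out for this theorem. The next two are
standard enough to be the proper benchmarks.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{route} & \textbf{main tool} & \textbf{further structure used}\\
\midrule
original & limits of conditional densities, in two cases & $P(b_t=\theta)\to1$\\
martingale & L\'evy's upward theorem & nested observations\\
semicontinuity & lower semicontinuity of mutual information & a topology on $\cX$\\
this paper & Pythagoras and Lemma~\ref{lem:density} & none\\
\bottomrule
\end{tabular}
\caption{Four routes to the zoom-in theorem.}\label{tab:routes}
\end{table}

The martingale route shows that $p$ is, up to null sets, measurable with
respect to the query and the infinite context. It then cites L\'evy's theorem
to obtain $q_t\to p$. The semicontinuity route applies a weak-convergence
theorem to $I(Y;X,b_t)$ and finishes by data processing. Both are short because
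the cited theorem performs the passage to the limit. In~\eqref{eq:key}, that
passage is bounded convergence.

The nearest rival is the martingale route with only the $L^2$ form of L\'evy's
theorem. That form can be proved by an approximation lemma about as long as
ours, for functions of an infinite sequence. Relative to it, we dispense with
the filtration, the limiting $\sigma$-algebra and the measurability step, and
our lemma is unnecessary whenever $h^\star$ is continuous in the parameter. We
also obtain Proposition~\ref{prop:compressed}, to which L\'evy's theorem does
not apply because the observations $(X,b_t)$ need not be nested. The full
martingale theorem does give almost sure convergence of $q_t$, which the zoom-in
theorem does not ask for and which we do not prove.

\appendix

\section{Theorems and proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\cF$ be the set of measurable functions $f:\cX\times\Theta\to[0,1]$ that
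are continuous in the second argument. The following lemma and its proof are
textbook material. We include the proof so that no step rests on a citation.

\begin{lemma}[Density]\label{lem:density}
For every measurable $h:\cX\times\Theta\to[0,1]$ and every $\varepsilon>0$,
some $f\in\cF$ satisfies $\|h(X,\theta)-f(X,\theta)\|<\varepsilon$.
\end{lemma}

\begin{proof}
Call $h$ \emph{good} if it can be approximated in this way for every
$\varepsilon$. Good functions are closed under $h\mapsto1-h$, finite averages
and products, because $\cF$ is, and because
$|hh'-ff'|\le|h-f|+|h'-f'|$. They are closed under pointwise limits by bounded
convergence. Hence the sets with good indicator form a $\sigma$-algebra. For
measurable $B\subseteq\cX$ and nonempty closed $F\subseteq\Theta$, it contains
$B\times F$, since
\[
  \one_{B\times F}(x,u)=\lim_{n\to\infty}\one_B(x)\exp\big(-n\,d(u,F)\big).
\]
These rectangles generate the product $\sigma$-algebra, so every measurable
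indicator is good. Therefore
$h=\lim_n\frac1n\sum_{k=1}^n\one\{h\ge k/n\}$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $E$, the context is independent of $(X,Y)$, so
$\Ex[Y\mid X,E,C_t]=p$. Conditioning on $(X,C_t)$ gives
$q_t=\Ex[p\mid X,C_t]$. Thus $p-q_t$ is orthogonal to every bounded function of
$(X,C_t)$, and in particular to $q_t-f(X,b_t)$ for $f\in\cF$. By Pythagoras and
then bounded convergence,
\[
  \|p-q_t\|\;\le\;\|p-f(X,b_t)\|
  \;\xrightarrow[t\to\infty]{}\;\|h^\star(X,\theta)-f(X,\theta)\|.
\]
Lemma~\ref{lem:density} makes the right side arbitrarily small, so
$q_t\to p$ in $L^2$. Since $\eta$ is bounded and uniformly continuous on
$[0,1]$,
\[
  H(Y\mid X,C_t)=\Ex\,\eta(q_t)\;\longrightarrow\;\Ex\,\eta(p)=H(Y\mid X,E).
\]
Finally, the margin $H(Y\mid X)-H(Y\mid X,C_t)$ tends to
$H(Y\mid X)-H(Y\mid X,E)=I(Y;E\mid X)$. If this limit is positive, so is the
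margin for all large $t$.
\end{proof}

\paragraph{Remark on individual environments.}
Given $(X,E,C_t)$, the prediction $p$ minimizes the expected loss, so the
excess risk of ICRM is nonnegative in every environment. Its average over
environments is $H(Y\mid X,C_t)-H(Y\mid X,E)$. It therefore tends to zero in
each environment $e$ with $P(E=e)>0$.

\subsection{Proof of Proposition~\ref{prop:compressed}}

\begin{proof}
Let $r_t=P(Y=1\mid X,b_t)$. Since $(X,b_t)$ is a function of $(X,C_t)$,
conditioning the identity $\Ex[Y\mid X,E,C_t]=p$ on $(X,b_t)$ gives
$r_t=\Ex[p\mid X,b_t]$. Hence $\|p-r_t\|\le\|p-f(X,b_t)\|$ for every
$f\in\cF$. As above, $r_t\to p$ in $L^2$, and so
$H(Y\mid X,b_t)=\Ex\,\eta(r_t)\to\Ex\,\eta(p)=H(Y\mid X,E)$.
\end{proof}

\section{Related work}

\paragraph{Learning from context.}
Predicting from a query and an unlabeled sample of its domain is the subject of
marginal transfer learning \citep{blanchard}. ICRM, amortization functions and
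Theorem~\ref{thm:main} are due to \citet{gupta}. \citet{muller} show that
context helps when it determines the environment exactly and $I(Y;E\mid X)>0$.
They also show that the latter condition alone does not suffice, which precedes
our third example. \citet{xu} bound the analogous excess risk for labeled
contexts, and obtain rates under regularity assumptions. Martingale methods in
the tradition of \citet{doob} have been applied to in-context learning by
\citet{falck} and \citet{jesson}.

\paragraph{Stability of optimal prediction.}
The closest precedents for our argument concern perturbed observations.
\citet{farago} show that a vanishing distortion of the features causes a
vanishing increase in the Bayes error; see also
\citet[Chapter~32]{devroye}. \citet{wu} and \citet{domanovitz} study continuity
and semicontinuity of the minimum mean-square error. The idea of comparing the
optimal predictor with a continuous one comes from this literature, although
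our proof assumes none of its results.

\end{document}
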